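\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tz}{\widetilde{z}}

\title{One Step at a Time: A Short Proof of the\\ Saddle Escaping Theorem for SAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network losses have many saddle points, and an optimizer leaves one by moving along a direction of negative curvature. Lyu et al.\ proved that, in the quadratic model of a saddle and under an explicit curvature condition, Sharpness-Aware Minimization (SAM) moves at least $\mu$ times as far in this direction as gradient descent, plus a margin linear in the number of steps $t$. Their proof unrolls both vector iterations and then estimates a difference of $t$-th powers. We show that it suffices to compare a single step. In each step, the distance of SAM from the ridge of the saddle grows by at least $\mu$ times the corresponding move of gradient descent, plus $\mu$ times that distance itself. The theorem is the sum of these inequalities. The proof needs no auxiliary lemma, no inverse Hessian and no formula for either trajectory. Under the same hypothesis, it also improves the coefficient of the margin to $(1+\mu)^t-1$, which is optimal for every even $t$.
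\end{abstract}

\section{Introduction}

Saddle points are a well-known obstacle in the training of deep networks \citep{dauphin}. They matter especially for long-tailed data, where the loss of a rare class can end training in a region of strong negative curvature. \citet{rangwani} observed this effect and found that Sharpness-Aware Minimization (SAM) \citep{foret} reduces it.

\citet{lyu} gave a quantitative account along the whole trajectory. Their main theorem (Theorem~1 of their paper) starts SAM and gradient descent from the same weight and compares their displacements along the lowest eigenvector of the Hessian. It underlies their analysis of Imbalanced SAM and the design of their algorithm SSE-SAM. The original proof, which is the only earlier one we know, uses two lemmas and several pages of computation. Most of that work goes into describing the two iterates at time $t$ and then comparing the descriptions.

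We compare increments instead. The curvature condition turns out to say that every step of SAM gains on the corresponding step of gradient descent, and these gains telescope. Our contributions are the following.
\begin{itemize}
  \item We give a short, self-contained proof of the theorem of \citet{lyu}, with their hypothesis unchanged, for all $t$ and all $\mu\ge1$.
  \item The same proof makes the margin exponential in $t$. We also determine its best possible coefficient.
  \item We describe the motion that the hypothesis forces: SAM crosses the ridge at every step and stays within distance $\rho/(1+\mu)$ of it, where $\rho$ is the perturbation radius.
\end{itemize}

\section{Related Work}

\subsection{SAM on Quadratic Losses}

On a quadratic loss, a SAM step multiplies each eigencoordinate of the gradient by a scalar that depends on the gradient norm. \citet[Sections 3 and 4]{bartlett} obtain this recursion by direct substitution and use it to show that SAM oscillates across the minimum of a convex quadratic. \citet{wen} study the convex case independently. The recursion also appears in the proof of \citet{lyu}. We rederive it in Eq.~\eqref{eq:step} and claim no credit for it.

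\subsection{Escaping Saddle Points}

Under the Correlated Negative Curvature assumption of \citet{daneshmand}, \citet{rangwani} show that unnormalized SAM with a large radius amplifies the stochastic gradient along negative curvature. \citet{lyu} treat normalized SAM over $t$ steps without that assumption. In the other direction, \citet{kim} and \citet{compagnoni} show that saddle points can attract continuous-time models of SAM, and \citet{kim} describe iterates that oscillate across the boundary between two basins. Prop.~\ref{prop:strip} relates these two viewpoints.

\subsection{Notation}

We write $\cL$ for the loss on $\mathbb{R}^d$, $w_0$ for the initial weight, and $\cH=\nabla^2\cL(w_0)$. The smallest eigenvalue of $\cH$ is $\lambda$, with unit eigenvector $v$. These are $\lambda_{\min}$ and $v_{\min}$ in \citet{lyu}. The learning rate is $\eta>0$, the perturbation radius is $\rho>0$, and all norms are Euclidean.

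\section{Preliminary}

\subsection{Sharpness-Aware Minimization}

We use the model of \citet{lyu}. Near the saddle, the loss is replaced by its second-order Taylor polynomial at $w_0$, so that
\begin{equation}\label{eq:model}
  \nabla\cL(w)=\nabla\cL(w_0)+\cH(w-w_0).
\end{equation}
Gradient descent (GD) and SAM start from $\tw_0=w_0$ and follow
\begin{equation}\label{eq:updates}
  w_{k+1}=w_k-\eta\nabla\cL(w_k),
  \qquad
  \tw_{k+1}=\tw_k-\eta\nabla\cL\left(\tw_k+\rho\frac{\nabla\cL(\tw_k)}{\|\nabla\cL(\tw_k)\|}\right).
\end{equation}
Lyu et al.\ call the first method SGD, but the iteration they analyze is this noiseless one. If $\nabla\cL(\tw_k)=0$, the perturbation may be chosen arbitrarily.

\subsection{Geometric Measurement of Displacement}

For $\lambda<0$, put $z(w)=\langle v,\nabla\cL(w)\rangle/\lambda$. Since $\cH$ is symmetric and $\cH v=\lambda v$, Eq.~\eqref{eq:model} gives, for all $w$ and $u$,
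\begin{equation}\label{eq:z}
  \langle v,\nabla\cL(w)\rangle=\lambda z(w),
  \qquad
  z(w+u)=z(w)+\langle v,u\rangle .
\end{equation}
Thus a displacement along $v$ is a change in $z$. Geometrically, $z$ is the signed distance from the hyperplane $\{z=0\}$, which we call the \emph{ridge}. We abbreviate $z_k=z(w_k)$ and $\tz_k=z(\tw_k)$.

\subsection{Roadmap}

The next section states the theorem, explains the idea of the proof, and gives two complements. The proofs are in Appendix~\ref{app:proofs}. The proof of the theorem is Appendix~\ref{app:main}, and it uses only Eqs.~\eqref{eq:model}--\eqref{eq:z}.

\section{Analysis of SAM near Saddle Points}

\subsection{Advantage: SAM Gains on GD at Every Step}

\begin{theorem}\label{thm:main}
Fix an integer $t\ge0$ and a real number $\mu\ge1$. In the model \eqref{eq:model}--\eqref{eq:updates}, let $L>0$ be the largest gradient norm at the points $w_0,\dots,w_t,\tw_1,\dots,\tw_t$. Suppose that
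\begin{equation}\label{eq:hyp}
  \lambda\le-\frac{L}{\eta\rho}\left(\frac{1+\mu}{2}\eta+\sqrt{\left(\frac{1+\mu}{2}\right)^2\eta^2+\frac{(2+\mu)\eta\rho}{L}}\right).
\end{equation}
Then
\begin{equation}\label{eq:main}
  |\langle v,\tw_t-w_0\rangle|\ \ge\ \mu\,|\langle v,w_t-w_0\rangle|+C\,\frac{|\langle v,\nabla\cL(w_0)\rangle|}{|\lambda|}
\end{equation}
holds with $C=(\mu^2+\mu)t-2\mu^2-\mu$, and also with the larger value $C=(1+\mu)^t-1$.
\end{theorem}

With the first value of $C$, this is exactly Theorem~1 of \citet{lyu}. Both values come from one inequality:
\[
  \underbrace{|\tz_{k+1}|-|\tz_k|}_{\text{gain of SAM}}
  \ \ge\
  \mu\underbrace{|z_{k+1}-z_k|}_{\text{move of GD}}
  \ +\ \mu|\tz_k| .
\]
On summing over $k$, its three terms yield the three terms of Eq.~\eqref{eq:main}. This also explains the slope $\mu^2+\mu$ of the original margin. From the first step onward, SAM is at distance at least $(1+\mu)|z_0|$ from the ridge, so every later step adds at least $\mu(1+\mu)|z_0|$.

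\begin{remark}
The proof of \citet{lyu} expands each trajectory as a matrix geometric series, written with $\cH^{-1}$. For SAM, the expansion also carries all past perturbations, and two consecutive expansions are combined to recover a one-step recursion. The theorem is then reduced to a lower bound on a difference of $t$-th powers, which is factored and estimated term by term.

We keep three elementary facts from their argument: the relation \eqref{eq:z} between gradient and displacement, the one-step recursion, and the reading of \eqref{eq:hyp} as a quadratic inequality. Deriving the recursion by substitution, as \citet{bartlett} do, removes the matrix computations and allows $\cH$ to be singular. Our own step is the comparison of increments, which removes the difference of powers and gives the better margin.
\end{remark}

The short argument loses nothing for even $t$, and only an additive $2$ in $C$ for odd $t$.

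\begin{proposition}\label{prop:sharp}
Fix $t\ge1$ and $\mu\ge1$. The largest $C$ for which Eq.~\eqref{eq:main} holds in every instance satisfying the hypothesis of Thm.~\ref{thm:main} is $(1+\mu)^t-(-1)^t$.
\end{proposition}

\subsection{Limitation: The Gain Comes from Overshooting the Ridge}

The exponential margin does not describe indefinite growth. The quantity $L$ depends on the trajectory, and a large displacement eventually violates \eqref{eq:hyp}.

\begin{proposition}\label{prop:strip}
Under the hypothesis of Thm.~\ref{thm:main}, suppose that $z_0\ne0$. Then $\tz_0,\dots,\tz_t$ alternate in sign, and
\[
  (1+\mu)^k|z_0|\ \le\ |\tz_k|\ <\ \frac{\rho}{1+\mu}\qquad(0\le k\le t).
\]
In particular, $t+1<\log(\rho/|z_0|)/\log(1+\mu)$.
\end{proposition}

The theorem therefore concerns a growing oscillation inside a strip around the ridge. It does not assert that SAM leaves the strip, so it is compatible with the attraction results of \citet{kim} and \citet{compagnoni}.

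\section{Conclusion}

The saddle escaping theorem of Lyu et al.\ follows by summing a one-step inequality for the distance to the ridge. This proves the full statement without solving either iteration. It also leads to the optimal margin and shows that the extra displacement of SAM comes from overshooting the ridge.

\appendix

\section{Limitations}

Like the original theorem, our results concern exact gradients and the quadratic model. They do not control minibatch noise or the Taylor remainder. We do not revisit the other results of \citet{lyu}, on class imbalance and generalization, or their experiments.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

By Eq.~\eqref{eq:z}, the theorem can be restated as follows: \emph{under \eqref{eq:hyp}, we have $|\tz_t-z_0|\ge\mu|z_t-z_0|+C|z_0|$ for both values of $C$.}

\begin{proof}
Put $s=-\eta\lambda>0$. The right side of \eqref{eq:hyp} is the negative root of $\frac{\eta\rho}{L}x^2+(1+\mu)\eta x-(2+\mu)$. So, for negative $\lambda$, the hypothesis is equivalent to
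\begin{equation}\label{eq:hyp2}
  1+s-\frac{\eta\rho\lambda^2}{L}\ \le\ -(1+\mu+\mu s).
\end{equation}

\emph{One step.} By Eq.~\eqref{eq:z}, for any $w$ and $\epsilon$,
\[
  z\bigl(w-\eta\nabla\cL(w+\epsilon)\bigr)=z(w)-\eta\lambda z(w+\epsilon)=(1+s)z(w)-\eta\lambda\langle v,\epsilon\rangle .
\]
GD has $\epsilon=0$, and SAM has $\langle v,\epsilon\rangle=\rho\lambda z(w)/\|\nabla\cL(w)\|$. Hence
\begin{equation}\label{eq:step}
  z_{k+1}=(1+s)z_k,
  \qquad
  \tz_{k+1}=\left(1+s-\frac{\eta\rho\lambda^2}{\|\nabla\cL(\tw_k)\|}\right)\tz_k .
\end{equation}
For $k<t$ we have $\|\nabla\cL(\tw_k)\|\le L$, so \eqref{eq:hyp2} gives
\begin{equation}\label{eq:growth}
  |\tz_{k+1}|\ \ge\ (1+\mu+\mu s)\,|\tz_k| .
\end{equation}
(If $\nabla\cL(\tw_k)=0$, then $\tz_k=0$ and this is trivial.) The factor in \eqref{eq:growth} exceeds both $1+s$ and $1+\mu$. Therefore $|\tz_k|\ge|z_k|$ and $|\tz_k|\ge(1+\mu)^k|z_0|$ for $k\le t$.

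\emph{Summation.} Since $s|\tz_k|\ge s|z_k|=|z_{k+1}-z_k|$, Eq.~\eqref{eq:growth} yields
\[
  |\tz_{k+1}|-|\tz_k|\ \ge\ \mu|z_{k+1}-z_k|+\mu|\tz_k| .
\]
Sum over $0\le k<t$ and use the triangle inequality on each side:
\begin{equation}\label{eq:sum}
  |\tz_t-z_0|\ \ge\ |\tz_t|-|z_0|\ \ge\ \mu|z_t-z_0|+|z_0|\sum_{k=0}^{t-1}\mu(1+\mu)^k .
\end{equation}
The last sum equals $(1+\mu)^t-1$. Each of its terms with $k\ge1$ is at least $\mu^2+\mu$, so it is at least $(t-1)(\mu^2+\mu)$, which exceeds $(\mu^2+\mu)t-2\mu^2-\mu$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:sharp}}

We must show that $C=(1+\mu)^t-(-1)^t$ is valid and that no larger value is.

\begin{proof}
For even $t$, validity is Thm.~\ref{thm:main}. Let $t$ be odd. If $z_0\neq0$, then no $\tz_k$ with $k\le t$ vanishes, by \eqref{eq:growth}, and their signs alternate, by \eqref{eq:hyp2} and \eqref{eq:step}. Thus $|\tz_t-z_0|=|\tz_t|+|z_0|$, which is also true if $z_0=0$. Using this in place of the first inequality of \eqref{eq:sum} increases $C$ by $2$.

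For optimality, fix $\eta>0$ and put $B=2+\mu+2(1+\mu)\eta$ and $\rho=B/\eta$. Let $\kappa>0$ solve $B\kappa^2+\eta\kappa=2$, and take
\[
  \cL(x,y)=\tfrac12(\kappa y^2-x^2),\qquad w_0=(\delta,1/\kappa).
\]
Here $\lambda=-1$, $v=(1,0)$, $z(x,y)=x$ and $s=\eta$.

First let $\delta=0$, so that both trajectories stay on the line $x=0$. At a point of this line with gradient norm $1$, SAM multiplies $y$ by $1-\eta\kappa-B\kappa^2=-1$. Hence every SAM iterate has gradient norm $1$. GD multiplies $y$ by $1-\eta\kappa\in(-1,1)$, so $L=1$.

The GD update is continuous everywhere, and the SAM update is continuous wherever the gradient is nonzero. So, as $\delta\downarrow0$, we have $L\to1$ and $\|\nabla\cL(\tw_k)\|\to1$ for each $k\le t$. Condition \eqref{eq:hyp2} reads $B/L\ge2+\mu+(1+\mu)\eta$, and it therefore holds for all small $\delta>0$. If $C$ is valid, divide \eqref{eq:main} by $\delta$, apply \eqref{eq:step}, and let $\delta\downarrow0$. This gives
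\[
  C\le\bigl|(1+\eta-B)^t-1\bigr|-\mu\bigl((1+\eta)^t-1\bigr).
\]
As $\eta\downarrow0$, the right side tends to $|(-1-\mu)^t-1|=(1+\mu)^t-(-1)^t$.
\end{proof}

Multiplying $w_0$ and $\rho$ by a common positive factor scales $L$ and all iterates by that factor and preserves \eqref{eq:hyp2}. These examples can thus be placed in any neighborhood of the saddle.

\subsection{Proof of Prop.~\ref{prop:strip}}

We must show that, when $z_0\neq0$, the signs alternate and $(1+\mu)^k|z_0|\le|\tz_k|<\rho/(1+\mu)$ for $k\le t$.

\begin{proof}
The lower bound follows from \eqref{eq:growth}, and the alternation from \eqref{eq:hyp2} and \eqref{eq:step}. Eq.~\eqref{eq:hyp2} also gives $\eta\rho\lambda^2/L>(1+\mu)\eta|\lambda|$. By the Cauchy--Schwarz inequality,
\[
  |\tz_k|\le\frac{\|\nabla\cL(\tw_k)\|}{|\lambda|}\le\frac{L}{|\lambda|}<\frac{\rho}{1+\mu}.
\]
Comparing the two bounds at $k=t$ gives the bound on $t$.
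\end{proof}

\begin{thebibliography}{9}

\bibitem[Bartlett et~al.(2023)]{bartlett}
P.~L. Bartlett, P.~M. Long, and O.~Bousquet.
The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2210.01513.

\bibitem[Compagnoni et~al.(2023)]{compagnoni}
E.~Monzio Compagnoni, L.~Biggio, A.~Orvieto, F.~N. Proske, H.~Kersting, and A.~Lucchi.
An SDE for modeling SAM: Theory and insights.
In \emph{ICML}, 2023. arXiv:2301.08203.

\bibitem[Daneshmand et~al.(2018)]{daneshmand}
H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann.
Escaping saddles with stochastic gradients.
In \emph{ICML}, 2018.

\bibitem[Dauphin et~al.(2014)]{dauphin}
Y.~N. Dauphin, R.~Pascanu, C.~Gulcehre, K.~Cho, S.~Ganguli, and Y.~Bengio.
Identifying and attacking the saddle point problem in high-dimensional non-convex optimization.
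In \emph{NeurIPS}, 2014.

\bibitem[Foret et~al.(2021)]{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
In \emph{ICLR}, 2021.

\bibitem[Kim et~al.(2023)]{kim}
H.~Kim, J.~Park, Y.~Choi, and J.~Lee.
Stability analysis of sharpness-aware minimization.
arXiv:2301.06308, 2023.

\bibitem[Lyu et~al.(2025)]{lyu}
X.~Lyu, Q.~Xu, Z.~Yang, S.~Lyu, and Q.~Huang.
SSE-SAM: Balancing head and tail classes gradually through stage-wise SAM.
In \emph{AAAI}, 2025. arXiv:2412.13715.

\bibitem[Rangwani et~al.(2022)]{rangwani}
H.~Rangwani, S.~K. Aithal, M.~Mishra, and R.~Venkatesh Babu.
Escaping saddle points for effective generalization on class-imbalanced data.
In \emph{NeurIPS}, 2022. arXiv:2212.13827.

\bibitem[Wen et~al.(2022)]{wen}
K.~Wen, T.~Ma, and Z.~Li.
How does sharpness-aware minimization minimize sharpness?
arXiv:2211.05729, 2022.

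\end{thebibliography}

\end{document}
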